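\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{PGD}{Perturbed Gradient Descent}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\br}{{\bf r}}
\newcommand{\be}{{\bf e}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Mat}{{\bf M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{An unconstrained framework for nonsymmetric eigenvalue problems: invariant subspaces without spurious minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

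\begin{document}
\maketitle

\begin{abstract}
In this paper, we study an unconstrained framework for $A\bx=\lambda B\bx$, where $A$ is an arbitrary complex $N\times N$ matrix and $B$ is invertible. The functional combines the squared residual $\|AX-BXS\|^2$ with the squared distance from the complex $N\times p$ matrix $X$ to the matrices with orthonormal columns. For all such $A,B$ and every $p$, we prove that each local minimizer gives an orthonormal basis of an invariant subspace of $B^{-1}A$, and that all other critical points are strict saddles. Hence gradient descent with a small fixed stepsize converges to such a basis from almost every point of an explicit sublevel set, even for defective matrices. For $p=1$ and $\|A\|_{op},\|B\|_{op}\le1$, gradient descent with occasional random perturbations reaches residual $\epsilon$ with probability $1-\delta$ in $O(\epsilon^{-6}\log^4\frac{N}{\epsilon\delta})$ steps, where the constant depends only on $\|B^{-1}\|_{op}$. We then show that the norm of the strictly lower triangular part of $U^*AU$ has no spurious local minimizer on the unitary group for almost every $A$, but has one for an explicit family of $8\times8$ matrices. At the end, we extend the result on local minimizers to non-self-adjoint elliptic operators on bounded domains.
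\end{abstract}

\section{Introduction}

Given $N\times N$ matrices $A$ and $B$, we would like to solve $A\bx=\lambda B\bx$ by minimizing a functional whose gradient requires no linear system with $A$ or $B$. When $A$ is real symmetric and $B$ is symmetric positive definite, Kim \cite{Kim} did this with
\begin{equation}\label{kim}
\frac12\langle\bx,A\bx\rangle+\frac\gamma2\Big(\sqrt{\langle\bx,B\bx\rangle}-1\Big)^2,
\end{equation}
a functional of the type introduced by Auchmuty \cite{Auch}. It is shown in \cite{Kim} that, for admissible $\gamma$, the local minimizers of \eqref{kim} are global, and that for $B=I$ gradient descent from a random point finds one of them. See \cite{LX} for a recent development.

As is pointed out in \cite{Kim}, this functional does not work for a general nonsymmetric matrix. The products $B^{-1}A$ which it reaches are diagonalizable and have real spectrum. Moreover, further eigenvectors are obtained only one at a time, under orthogonality constraints. This leads to our question: ``Is there a functional on which gradient descent finds an eigenvector, or a whole invariant subspace, of every matrix?''

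The natural candidate is the residual. For $X\in\C^{N\times p}$ with singular values $s_1(X),\dots,s_p(X)$, for $S\in\C^{p\times p}$, and for $\gamma>0$, we set
\begin{equation}\label{F}
F_{A,B}(X,S)=\frac12\|AX-BXS\|^2+\frac\gamma2\sum_{j=1}^p\big(s_j(X)-1\big)^2,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. For $p=1$ the second term is the penalty of \eqref{kim} in the Euclidean norm. The global minimizers of \eqref{F} are evident. The difficulty is that its other critical points are not eigenvectors of $B^{-1}A$, so that they cannot be listed and examined one by one as in the symmetric case.

Residuals have often been minimized. Newton-type methods for the residual of a subspace, and their local convergence, are studied in \cite{ASVM,HHT}. The reduction of the lower triangular part of a matrix by unitary similarities goes back to Greenstadt \cite{Green}; see \cite{Chu} for a gradient flow and \cite{Mehl} for the asymptotic convergence of Jacobi methods. The work closest to ours is that of Shen \cite{Shen}. It proves that, for any complex matrix, the local minimizers of $\|A\bx-(\bx^*A\bx)\bx\|^2$ on the unit sphere are eigenvectors, and it studies the gradient flow for normal matrices. This residual is also the squared length of a holomorphic vector field on projective space, so the positive curvature argument of Bott \cite{Bott} and Griffiths \cite{Grif} gives negative directions at its other critical points. The qualitative picture for one vector should thus be credited to these works. For $1<p<N-1$ the tangent bundle of the Grassmannian is not positive, and that argument gives no strict inequality. We will obtain one from the structure of Jordan blocks.

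Our results are as follows. Throughout, the unknowns are complex and $B$ is invertible.
\begin{enumerate}
\item For every $A$, $B$, $p$ and $\gamma$, every local minimizer of $F_{A,B}$ is global, and every other critical point is a strict saddle (Theorem~\ref{thm:main}). Gradient descent with a small fixed stepsize converges to an orthonormal basis of an invariant subspace from almost every point with $F_{A,B}<\gamma/32$ (Theorem~\ref{thm:gd}).
\item For $p=1$ and bounded $\|A\|_{op},\|B\|_{op},\|B^{-1}\|_{op}$, randomly perturbed gradient descent reaches residual $\epsilon$ with high probability in a number of steps polynomial in $1/\epsilon$ and $\log N$ (Theorem~\ref{thm:rate}). No eigenvalue gap and no eigenvector condition number enters the bound.
\item For $B=I$, one may seek the whole Schur form at once by keeping $S$ triangular. The convergence result in item 1 remains true for almost every $A$ (Theorem~\ref{thm:generic}), but it is false for certain $8\times8$ matrices (Theorem~\ref{thm:trap}). Thus the absence of spurious minimizers is not a general property of complex residuals.
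\end{enumerate}
Unlike \eqref{kim}, the functional does not select an extreme eigenvalue. The subspace that is found depends on the initial point.

The paper is arranged in the following way. In Section~2, we analyze the critical points of \eqref{F}, then the gradient descent method without and with perturbations, and then the variant for the Schur form. In Section~3, we carry the result on local minimizers over to operators, and Section~4 lists what remains open.

\section{A nonsymmetric eigenvalue problem on a finite dimensional space}

We write $\Mat_{N\times p}$ for the complex $N\times p$ matrices and $\Mat_N$ for the square ones. The operator norm is $\|\cdot\|_{op}$, and $[P,Q]=PQ-QP$. Gradients and Hessians refer to the real inner product $\re\tr(P^*Q)$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

We fix $A,B\in\Mat_N$ with $B$ invertible, $1\le p\le N$ and $\gamma>0$, and abbreviate $F=F_{A,B}$. Note that $F(X,S)=0$ if and only if $X^*X=I$ and $AX=BXS$. In this case $\ran X$ is invariant under $B^{-1}A$, and $S{\bf y}=\lambda{\bf y}$ implies $A(X{\bf y})=\lambda B(X{\bf y})$. A Schur decomposition of $B^{-1}A$ shows that $\min F=0$.

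The functional is real analytic where $X$ has rank $p$, and critical points are always understood to lie in this set. With
$$
R=AX-BXS,\qquad G=X^*X,\qquad \Gamma=\gamma(G^{-1/2}-I),
$$
the penalty equals $\frac\gamma2\tr(G^{1/2}-I)^2$, and its derivative in a Hermitian direction $\dot G$ is $-\frac12\tr(\Gamma\dot G)$. Hence
\begin{equation}\label{grad}
\nabla_XF=A^*R-B^*RS^*-X\Gamma,\qquad \nabla_SF=-X^*B^*R .
\end{equation}

\begin{lemma}\label{lem:crit}
Let $(X,S)$ be a critical point with $F(X,S)>0$. Then $R^*BX=0$, $p<N$, and $\Gamma$ is nonzero and positive semidefinite. Let the columns of $Q$ be an orthonormal basis of $(\ran X)^\perp$, and define $C,S',K$ by
\begin{equation}\label{blocks}
B^{-1}AQ=XC+QS',\qquad K=R^*BQ .
\end{equation}
Then $KS'=SK$ and $\ran K=\ran\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{grad}, a critical point satisfies
\begin{equation}\label{crit}
R^*BX=0,\qquad R^*A-SR^*B=\Gamma X^* .
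\end{equation}
Multiplying the second equation by $X$ and using the first gives $R^*R=\Gamma G$. If $R=0$, then $\Gamma=0$, so $G=I$ and $F=0$. Hence $R\ne0$. Since $\Gamma$ commutes with $G$, we have $\Gamma=G^{-1/2}R^*RG^{-1/2}\ge0$, and $\ran\Gamma=\ran R^*$.

The matrix $B\,[X\ Q]$ is invertible and $R^*BX=0$, so $p<N$ and $\ran K=\ran R^*$. Finally, multiplying the second equation of \eqref{crit} by $Q$ gives $SK=R^*AQ=R^*B(XC+QS')=KS'$.
\end{proof}

At such a critical point, therefore, $S$ and $S'$ have a common eigenvalue, and $S'Y=YS$ has nonzero solutions. Each solution is a direction in which $\ran X$ can be moved without changing the residual to first order. We need one that interacts with $K$.

\begin{lemma}\label{lem:jordan}
Let $S,S'$ be square complex matrices, and let $K\ne0$ satisfy $KS'=SK$. Then there is $Y$ with $S'Y=YS$ such that $KY\ne0$ or $YK\ne0$.
\end{lemma}

\begin{proof}
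The statement is invariant under similarity, so we may assume that $S$ and $S'$ are in upper triangular Jordan form. We partition $K$ accordingly and choose a block $K_{ij}\ne0$. It intertwines the $j^{th}$ Jordan block of $S'$, of size $b$, and the $i^{th}$ Jordan block of $S$, of size $a$. Hence these two blocks have the same eigenvalue. Let all blocks of $Y$ vanish except
$$
Y_{ji}=\begin{bmatrix}0&I_b\end{bmatrix}\ \text{ if }a\ge b,\qquad
Y_{ji}=\begin{bmatrix}I_a\\0\end{bmatrix}\ \text{ if }a<b .
$$
In both cases $S'Y=YS$. In the first case $Y_{ji}$ is surjective, so $(KY)_{ii}=K_{ij}Y_{ji}\ne0$. In the second case it is injective, so $(YK)_{jj}=Y_{ji}K_{ij}\ne0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A,B\in\Mat_N$ with $B$ invertible, $1\le p\le N$ and $\gamma>0$. Every critical point of $F_{A,B}$ with a positive value is a strict saddle. Every local minimizer of $F_{A,B}$ on $\Mat_{N\times p}\times\Mat_p$ satisfies $X^*X=I$ and $AX=BXS$.
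\end{theorem}

\begin{proof}
Let $(X,S)$ be a critical point with $F>0$. We take $Q,C,S',K$ from Lemma~\ref{lem:crit} and $Y$ from Lemma~\ref{lem:jordan}, and set
$$
Z=QY,\qquad D=CY,\qquad D'=t(KY)^*,\qquad t=\|BX\|_{op}^{-2}.
$$
By \eqref{blocks}, $AZ=BXD+BZS$. For $\tau\in\C$, let
$$
X_\tau=X+\tau Z,\qquad S_\tau=S+\tau D+\bar\tau D' .
$$
Then $X_\tau^*X_\tau=G+|\tau|^2Y^*Y$ and
$$
AX_\tau-BX_\tau S_\tau=R-\bar\tau BXD'-\tau^2BZD-|\tau|^2BZD' .
$$
Since $R^*BX=0$ and $R^*BZ=KY$, we obtain
\begin{align*}
F(X_\tau,S_\tau)-F(X,S)={}&|\tau|^2\Big(\frac12\|BXD'\|^2-t\|KY\|^2-\frac12\|Y\Gamma^{1/2}\|^2\Big)\\
&-\re\big(\tau^2\tr(KYD)\big)+O(|\tau|^3).
\end{align*}
We restrict $\tau$ to the real or to the imaginary axis, so that $\re(\tau^2\tr(KYD))\ge0$. As $\|BXD'\|^2\le t\|KY\|^2$, the second derivative of $F$ along this line is at most
$$
-t\|KY\|^2-\|Y\Gamma^{1/2}\|^2 .
$$
Because $\ran\Gamma^{1/2}=\ran K$, this is negative if $KY\ne0$ or $YK\ne0$. Hence $(X,S)$ is a strict saddle.

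It remains to exclude local minimizers at which $X$ has rank less than $p$. For such an $X$, choose unit vectors $\bv\in\ker X$ and $\bw\perp\ran X$. For real $\tau$, the singular values of $X+\tau\bw\bv^*$ are those of $X$, with one zero replaced by $|\tau|$. The first term of $F$ is smooth, so
$$
\frac12\big(F(X+\tau\bw\bv^*,S)+F(X-\tau\bw\bv^*,S)\big)=F(X,S)-\gamma|\tau|+O(\tau^2),
$$
and $(X,S)$ is not a local minimizer.
\end{proof}

Complex unknowns are needed even for real data, since a plane rotation has in general no real eigenvector.

\subsection{The gradient descent method}

Writing $u=(X,S)$, we now consider
\begin{equation}\label{gd}
u_{k+1}=u_k-\alpha\nabla F(u_k).
\end{equation}
By \eqref{grad}, one step needs $p$ products with each of $A,B,A^*,B^*$, and the inverse square root of a $p\times p$ matrix. We set
$$
\cU=\{F<\gamma/32\},\qquad \cK=\{F\le\gamma/8\},\qquad \ell=\max_{\cK}\|\nabla^2F\|_{op}.
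$$
The singular values of $X$ lie in $(\frac34,\frac54)$ on $\cU$ and in $[\frac12,\frac32]$ on $\cK$. Since $XS=B^{-1}(AX-R)$, the set $\cK$ is compact, so $\ell<\infty$. Initial points are easy to find. If $\gamma>16p\|A\|_{op}^2$, then the open set $\cU$ contains every $(X,0)$ with $X^*X=I$.

We will use two known facts.
\begin{itemize}
\item[(a)] (\L ojasiewicz; see \cite{AMA}.) If $F$ is real analytic near $u_*$, there are $c>0$ and $\theta\in[\frac12,1)$ such that $\|\nabla F\|\ge c|F-F(u_*)|^\theta$ near $u_*$.
\item[(b)] (\cite[Theorem 2]{Lee}.) Let $g$ be a $C^1$ map of a manifold into itself whose derivative is invertible everywhere. Then the points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than $1$ form a set of measure zero.
\end{itemize}

\begin{theorem}\label{thm:gd}
Let $A,B,p,\gamma$ be as in Theorem~\ref{thm:main}, and let $0<\alpha<1/\ell$. For almost every $u_0\in\cU$, the sequence \eqref{gd} converges to a pair $(X_*,S_*)$ with $X_*^*X_*=I$ and $AX_*=BX_*S_*$, and $F(u_k)=o(1/k)$. If $B^{-1}A$ has distinct eigenvalues, then $F(u_k)$ eventually decreases geometrically.
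\end{theorem}

\begin{proof}
Let $u\in\cU$ and $0\le t\le\alpha$. As long as the segment from $u$ to $u-t\nabla F(u)$ lies in $\cK$, Taylor's formula gives
\begin{equation}\label{descent}
F(u-t\nabla F(u))\le F(u)-\frac t2\|\nabla F(u)\|^2 .
\end{equation}
Hence the segment never leaves $\cU$, and \eqref{descent} holds for $t=\alpha$. So the sequence has a cluster point $u_*\in\cU$, which is critical. Put $f_k=F(u_k)-F(u_*)$. We argue as in \cite{AMA}. If $u_k$ is near $u_*$ and $f_{k+1}\ge0$, then \eqref{descent}, (a) and the concavity of $f^{1-\theta}$ give
\begin{equation}\label{length}
\|u_{k+1}-u_k\|\le\frac{2}{c(1-\theta)}\big(f_k^{1-\theta}-f_{k+1}^{1-\theta}\big).
\end{equation}
The right side telescopes. Thus, once an iterate is close enough to $u_*$, the later ones stay near $u_*$ and form a Cauchy sequence, and $u_k\to u_*$.

The map $g(u)=u-\alpha\nabla F(u)$ sends $\cU$ into itself, and $Dg=I-\alpha\nabla^2F$ is invertible. If $F(u_*)>0$, then $Dg(u_*)$ has an eigenvalue greater than $1$ by Theorem~\ref{thm:main}. By (b), $F(u_*)=0$ for almost every $u_0$.

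In this case $f_{k+1}\le f_k-\frac12\alpha c^2f_k^{2\theta}$ for large $k$. Unless $f_k$ becomes zero, this implies $1/f_{k+1}-1/f_k\to\infty$, that is, $f_k=o(1/k)$.

For the last assertion, we write $F=\frac12\|\mathcal R\|^2$ with $\mathcal R=(R,\sqrt\gamma(G^{1/2}-I))$, where the second component is Hermitian, and we use \eqref{blocks} at $u_*$. The direction $(QY,\dot S)$ gives $\dot G=0$ and
$$
B^{-1}\dot R=X(CY-\dot S)+Q(S'Y-YS),
$$
which is an arbitrary matrix because $S$ and $S'$ have no common eigenvalue. For Hermitian $H$, the direction $(XH,[S,H])$ gives $\dot R=0$ and $\dot G=2H$. Hence $D\mathcal R(u_*)$ is surjective, and (a) holds with $\theta=\frac12$.
\end{proof}

\begin{remark}
The penalty may be replaced by $\frac\gamma4\|X^*X-I\|^2$, in which case $\Gamma=\gamma(I-G)$. The strict saddle property for $X$ of rank $p$, and Theorem~\ref{thm:gd}, hold with the same proofs, and \eqref{gd} then consists of matrix additions and multiplications alone. However, $(0,zI)$ becomes a local minimizer for large $|z|$. It is the penalty of \cite{Kim} that makes Theorem~\ref{thm:main} true on the whole space.
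\end{remark}

\subsection{The perturbed gradient descent method}

Theorem~\ref{thm:gd} does not bound the time spent near saddles. For one eigenpair we can do so, uniformly in $A$, by adding a little noise. In this subsection,
\begin{equation}\label{normal}
p=1,\qquad \gamma=32,\qquad \|A\|_{op}\le1,\qquad \|B\|_{op}\le1,\qquad \|B^{-1}\|_{op}\le\kappa,
\end{equation}
and $u=(\bx,z)$, $\br=(A-zB)\bx$. Then $\cU=\{F<1\}$, and $|z|\le7\kappa$ on $\cK$. The set $\{\frac12\le\|\bx\|\le\frac32,\ |z|\le8\kappa\}$ contains $\cK$ and every ball of radius $\frac14$ centered in $\cU$. We enlarge $\ell$ to a number $\ell\ge1$, depending only on $\kappa$, which bounds the first three derivatives of $F$ on this set, and we fix $\alpha=\frac1{2\ell}$.

\begin{lemma}\label{lem:robust}
Assume \eqref{normal}, and let $c_0=\frac12(1+121\kappa^4)^{-1}$. If $0<F(u)<1$ and $\|\nabla F(u)\|\le c_0F(u)^{3/2}$, then $\nabla^2F(u)$ has an eigenvalue at most $-c_0F(u)$.
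\end{lemma}

\begin{proof}
Let $s=\|\bx\|\in(\frac34,\frac54)$, $\mu=\gamma(\frac1s-1)$ and $g=\|\nabla F(u)\|$. The derivative of $F$ in the direction $(\bx,0)$ is $\|\br\|^2-\mu s^2\le gs$. Hence
$$
2F=\|\br\|^2+\mu s(1-s)\le s(\mu+g),
$$
which gives $\mu\ge F$, since $g\le F/2$.

The system $(A-zB)\bv=\zeta B\bx$ has $N$ equations and $N+1$ unknowns, so it has a unit solution $w=(\bv,\zeta)$. We have $\frac3{4\kappa}|\zeta|\le8\kappa\|\bv\|$, and so $\|\bv\|^2\ge2c_0$. The residual at $u+\tau w$ is $\br-\tau^2\zeta B\bv$. Thus the first order term of $F(u+\tau w)$ is $-\mu\re(\tau\bx^*\bv)$, and
$$
|\bx^*\bv|\le g/\mu\le c_0F^{1/2}.
$$
The residual contributes with opposite signs to the second derivatives in the directions $w$ and $iw$. The mean of these two second derivatives is therefore
$$
-\mu\|\bv\|^2+\frac\gamma{2s^3}|\bx^*\bv|^2\le-(2c_0-38c_0^2)F\le-c_0F .
$$
\end{proof}

\begin{PGD}
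Given $\epsilon>0$, an integer $m$ and a radius $\rho$, we start from $u=(\bx_0,0)$ with any unit vector $\bx_0$. While $F(u)\ge\epsilon^2/4$, we perform a \emph{round}: we add to $u$ an independent random vector, uniform in the ball of radius $\rho$ in $\C^{N+1}$, and take $m$ steps of \eqref{gd}.
\end{PGD}

On termination $\|\br\|\le\epsilon\|\bx\|$. Thus $(\bx,z)$ is an exact eigenpair of a pencil $(A+E,B)$ with $\|E\|_{op}\le\epsilon$, namely for $E=-\br\bx^*/\|\bx\|^2$.

\begin{theorem}\label{thm:rate}
Assume \eqref{normal}, let $\epsilon,\delta\in(0,\frac12]$, and put $\Lambda=\log\frac N{\epsilon\delta}$. There are $m$ and $\rho$, depending only on $\kappa,N,\epsilon,\delta$, such that the above method terminates within $C\epsilon^{-6}\Lambda^4$ gradient steps with probability at least $1-\delta$. The constant $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
We combine Lemma~\ref{lem:robust} with the coupling argument of Jin et al.\ \cite{Jin}. With a large constant $C_1=C_1(\kappa)$, let
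$$
c_1=\frac{c_0^2}{64\ell},\qquad m=\Big\lceil\frac{4C_1\Lambda}{\epsilon^2}\Big\rceil,\qquad \rho=\frac{c_1}{2\ell m^3}.
$$
Consider a round that begins at $u$ with $f=F(u)\in[\epsilon^2/4,\frac12]$, and let $u_0,u_1,\dots$ be the perturbed point and its iterates. Put $h=\lceil C_1\Lambda/f\rceil\le m$ and $\eta=c_1/h^3$, and note that $F(u_0)\le f+\ell\rho\le f+\eta/2<1$. We call $u_0$ \emph{slow} if $F(u_0)-F(u_h)\le\eta$.

If $u_0$ is slow, then \eqref{descent} and the Cauchy--Schwarz inequality give, for $k\le h$,
$$
\|u_k-u\|\le\rho+\sqrt{h\eta}\le\frac1{4h},\qquad
\|\nabla F(u)\|\le\ell\rho+\sqrt{2\eta/\alpha}\le c_0f^{3/2}.
$$
So, if slow points exist, the smallest eigenvalue $-\beta$ of $H=\nabla^2F(u)$ satisfies $\beta\ge c_0f$. Let $e$ be a corresponding unit eigenvector, and let $q=1+\alpha\beta=\|I-\alpha H\|_{op}$.

Suppose that $u_0$ and $u_0'=u_0+te$, $t\in\R$, are both slow. By the bound on the third derivative,
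$$
u'_{k+1}-u_{k+1}=(I-\alpha H+E_k)(u'_k-u_k),\qquad \|E_k\|_{op}\le\frac1{4h}\quad(k<h).
$$
The product of these $h$ matrices differs from $(I-\alpha H)^h$ by at most $(q+\frac1{4h})^h-q^h\le q^h/2$ in norm. Therefore $\frac12\ge\|u'_h-u_h\|\ge q^h|t|/2$. Thus every line parallel to $e$ meets the set of slow points in a set of diameter at most $q^{-h}$. By Fubini's theorem in $\R^{2N+2}$,
\begin{equation}\label{slow}
\mathbb P(u_0\text{ is slow})\le\frac{\sqrt{2N+2}}\rho\,q^{-h}\le\frac{\sqrt{2N+2}}\rho\,e^{-\alpha c_0C_1\Lambda/2}.
\end{equation}

If $u_0$ is not slow, the round ends with a value at most $f-\eta/2\le f-af^3$, where $a=c_1/(16C_1^3\Lambda^3)$. Then $1/f^2$ increases by at least $2a$. Initially $f\le\frac12$, so the method stops within $n=\lceil8/(a\epsilon^4)\rceil$ rounds unless one of these rounds has a slow $u_0$. Since $n\sqrt{2N+2}/\rho\le C(\kappa)C_1^6e^{17\Lambda}$ and $\delta\ge e^{-\Lambda}$, \eqref{slow} shows that the latter event has probability at most $\delta$ when $C_1$ is large. Finally, $nm\le C\epsilon^{-6}\Lambda^4$.
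\end{proof}

\begin{corollary}\label{cor:defl}
Let $B=I$, $\|A\|_{op}\le1$ and $1\le p\le N$. With probability at least $1-p\delta$, $p$ successive runs of the method, each within the bound of Theorem~\ref{thm:rate}, produce $X\in\Mat_{N\times p}$ and an upper triangular $S$ with $X^*X=I$ and $\|AX-XS\|\le\sqrt p\,\epsilon$.
\end{corollary}

\begin{proof}
Let $P_j$ be the orthogonal projection onto $\{\bx_1,\dots,\bx_{j-1}\}^\perp$. We apply Theorem~\ref{thm:rate} to $P_jA$ on $\ran P_j$ and normalize the output $(\bx_j,z_j)$ so that $\|\bx_j\|=1$. With $S_{jj}=z_j$ and $S_{ij}=\bx_i^*A\bx_j$ for $i<j$, the $j^{th}$ column of $AX-XS$ is $P_jA\bx_j-z_j\bx_j$.
\end{proof}

\begin{remark}
We do not claim that the exponent $6$ is sharp, and a search over a grid of shifts has a better worst case bound. The point of Theorem~\ref{thm:rate} is that a general purpose descent method admits one polynomial bound for all $A$, however clustered, ill-conditioned or defective its eigenvalues are.
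\end{remark}

\subsection{A variant for the Schur form}

Corollary~\ref{cor:defl} computes the Schur vectors one after another. We now ask whether a single minimization can find all of them. Let $B=I$ and $p=N$, and let $F_A^\triangle$ be the restriction of $F_{A,I}$ to the pairs with upper triangular $S$. We define $\cU$ and $\ell$ for $F_A^\triangle$ as in Section~2.1. The zeros of $F_A^\triangle$ are the Schur decompositions of $A$. Its constrained counterpart is the classical functional on the unitary group,
$$
\Phi_A(U)=\min_SF_A^\triangle(U,S)=\frac12\sum_{i>j}|(U^*AU)_{ij}|^2 .
$$
For invertible $X$, it is convenient to put $T=XSX^{-1}$, $E=A-T$ and $W=XX^*$, so that
\begin{equation}\label{TW}
F_A^\triangle(X,S)=\frac12\|EW^{1/2}\|^2+\frac\gamma2\|W^{1/2}-I\|^2 .
\end{equation}

\begin{theorem}\label{thm:generic}
For each $N$ and $\gamma>0$, there is a semialgebraic set $\mathcal E\subset\Mat_N$ of real codimension at least $2$ such that the following holds for $A\notin\mathcal E$. Every critical point of $\Phi_A$, and every critical point of $F_A^\triangle$ in $\cU$, is a zero or a strict saddle. Gradient descent for $F_A^\triangle$ with $0<\alpha<1/\ell$ converges to a Schur decomposition from almost every point of $\cU$. So does the gradient flow of $\Phi_A$ from almost every unitary matrix.
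\end{theorem}

\begin{proof}
First of all, we describe the critical points. Let $(X,S)\in\cU$ be critical for $F_A^\triangle$, and put $M=WE^*$ and $M'=X^{-1}MX$. When $W$ is kept fixed, the derivative of \eqref{TW} is $-\re\tr(M\dot T)$. Varying $S$ shows that $M'$ is strictly upper triangular. Replacing $X$ by $Xe^{t\Omega}$ shows that $\re\tr([S,M']\Omega)=0$ for all skew-Hermitian $\Omega$. So $[S,M']$ is Hermitian and strictly upper triangular, hence zero. Thus
\begin{equation}\label{pair}
M\text{ is nilpotent and }TM=MT .
\end{equation}
Next, replacing $(X,S)$ by $(XP,P^{-1}SP)$ with upper triangular $P$ keeps $T$ fixed and varies $W$ freely. This gives $E^*E=\gamma(W^{-1/2}-I)$, and hence $MM^*=\gamma(W^{3/2}-W^2)$. The function $s^3-s^4$ is injective for $s>\frac34$. Therefore $W$ is a semialgebraic function of $M$, and $A=T+M^*W^{-1}$ is a semialgebraic function of $(T,M)$.

At a critical point $X$ of $\Phi_A$, with the minimizing $S$, the first two variations again give \eqref{pair}, and now $W=I$ and $A=T+M^*$. In both cases $M=0$ implies that the critical point is a zero.

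Secondly, we call a pair satisfying \eqref{pair} \emph{good} if $T$ has only one Jordan block for each eigenvalue and the restriction of $T$ to $\ker M$ has distinct eigenvalues. For a fixed nilpotent $M$, these are Zariski open conditions in the vector space $\mathcal C(M)$ of matrices commuting with $M$. They are met by adding distinct multiples of the identity to the Jordan blocks of $M$. There are finitely many nilpotent similarity classes, and that of $M$ has dimension $N^2-\dim\mathcal C(M)$. Hence the pairs that are not good form a constructible set of complex dimension at most $N^2-1$. Let $\mathcal E$ be the union of its images under the two semialgebraic maps $(T,M)\mapsto A$ above. Then $\mathcal E$ has real dimension at most $2N^2-2$.

Now let $A\notin\mathcal E$, and consider a critical point with $M\ne0$. Its pair is good. The matrix $M$ preserves each generalized eigenspace of $T$ and has a one dimensional kernel in it. Since $M\neq0$, one of these spaces has a Jordan basis $\bv_1,\dots,\bv_k$ for $T$ with $k\ge2$ and eigenvalue $\lambda$. On this space $M$ is a polynomial in $T-\lambda I$ without constant term, so $M\bv_2=a\bv_1$, and $a\ne0$ by the dimension of the kernel.

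Let $J$ map $\bv_1$ to $\bv_2$ and all other vectors of a Jordan basis of $T$ to zero, so that $\tr(MJ)=a$. The span $V_j$ of the first $j$ columns of $X$ is invariant under $T$, and hence is spanned by initial segments of the Jordan chains. Since
$$
(T+\tau^2J)(\bv_1+\tau\bv_2)=(\lambda+\tau)(\bv_1+\tau\bv_2),
$$
each space $(I+\tau J)V_j$ is invariant under $T+\tau^2J$. Let $U_\tau$ be the unitary factor in the QR factorization, with positive diagonal, of $X^{-1}(I+\tau J)X$, and set
$$
X_\tau=XU_\tau,\qquad S_\tau=X_\tau^{-1}(T+\tau^2J)X_\tau .
$$
This is a smooth family through $(X,S)$ in which $S_\tau$ is upper triangular and $X_\tau X_\tau^*=W$. By \eqref{TW},
$$
F_A^\triangle(X_\tau,S_\tau)=F_A^\triangle(X,S)-\re(a\tau^2)+O(|\tau|^4).
$$
Hence the point is a strict saddle. For $\Phi_A$ we use in addition that $\Phi_A(X_\tau)\le F_A^\triangle(X_\tau,S_\tau)$, with equality at $\tau=0$.

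The convergence of gradient descent follows as in Theorem~\ref{thm:gd}. Every trajectory of an analytic gradient flow on a compact manifold converges, by \L ojasiewicz's theorem (see \cite{AMA}), and for $\Phi_A$ we apply (b) to the time one map.
\end{proof}

In view of Theorem~\ref{thm:main}, one might expect the exceptional set to be unnecessary. It is necessary. Let $\one=[1\ 1\ 1]^T$, and with blocks of sizes $1,3,3,1$, numbered $0,1,2,3$, let
$$
T_0=\begin{bmatrix}0&\one^T&0&0\\0&0&\Pi&0\\0&0&0&\one\\0&0&0&0\end{bmatrix}\in\Mat_8,\qquad
\Pi=\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix}.
$$
Then $T_0^3=3\be_1\be_8^T$ and $T_0^4=0$, where $\be_j$ denotes the standard basis. A typical perturbation $\Delta$ of $T_0$ creates eigenvalues of order $\|\Delta\|^{1/4}$. We will show that they are only $O(\|\Delta\|^{1/2})$ if $T_0+\Delta$ is triangular in a basis close to the standard one. This rests on the following computation.

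\begin{lemma}\label{lem:quadrics}
Let $\xi,\eta\in\C^3$ and $Y\in\Mat_3$, and put $s=\sum\xi_i$, $h=\sum\eta_i$, $q=\sum\xi_i\eta_i$. Suppose that $D_1=Y-\xi\one^T$ is upper triangular, that $D_2=\one\eta^T-Y$ is lower triangular, and that
\begin{equation}\label{quadrics}
(D_2D_1)_{ij}=s\xi_i+h\eta_j-q,\qquad 1\le i,j\le3 .
\end{equation}
Then $\xi=\eta=0$ and $Y=0$.
\end{lemma}

\begin{proof}
Let $a_i$ and $b_i$ be the diagonal entries of $D_1$ and $D_2$. Then $a_i+b_i=\eta_i-\xi_i$, and the $(i,j)$ entries of $D_1$ above the diagonal, and of $D_2$ below it, are $\eta_j-\xi_i$. We refer to the equations \eqref{quadrics} by $(i,j)$. Subtracting $(1,1)$ from $(1,j)$ and from $(j,1)$ gives
\begin{equation}\label{firstrow}
(h-b_1)(\eta_j-\eta_1)=b_1^2,\qquad (s+a_1)(\xi_j-\xi_1)=a_1^2,\qquad j=2,3 .
\end{equation}
So either $h=b_1=0$ or $\eta_2=\eta_3$. In the latter case, subtracting $(2,2)$ from $(2,3)$ gives $b_2^2=0$. Likewise, either $s=a_1=0$, or $\xi_2=\xi_3$ and $a_2=0$. The system has the symmetry $(\xi,\eta,D_1,D_2)\mapsto(-\eta,-\xi,D_2^T,D_1^T)$, so three cases remain.

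\emph{Case 1: $\xi_2=\xi_3$ and $\eta_2=\eta_3$.} Since $a_2=b_2=0$, we may write $\xi=(t+x,t,t)$ and $\eta=(t+y,t,t)$. Equation $(2,2)$ reads $-xy=3t^2-xy$, so $t=0$. With $w=x+a_1=y-b_1$, the equations \eqref{firstrow} and $(1,1)$ become
$$
x^2-xw+w^2=0,\qquad y^2-yw+w^2=0,\qquad x^2+y^2-(x+y)w+w^2=0 .
$$
Hence $w=0$, and then $x=y=0$.

\emph{Case 2: $s=h=a_1=b_1=0$.} Equation $(1,1)$ gives $q=0$. Then $D_2D_1=0$, and $(D_1+D_2)^2=-3\xi\eta^T$ is nilpotent. Therefore
$$
\det(\lambda I-D_2)\det(\lambda I-D_1)=\lambda^3\det(\lambda I-D_1-D_2)=\lambda^6 .
$$
Thus all $a_i$ and $b_i$ vanish, and $\xi=\eta$. Now $(2,2)$ gives $(\xi_1-\xi_2)^2=0$, and then $(3,3)$ gives $2(\xi_1-\xi_3)^2=0$. As $s=0$, we have $\xi=\eta=0$.

\emph{Case 3: $h=b_1=0$ and $\xi_2=\xi_3$.} We write $\xi=(t+x,t,t)$ and $\eta_j=t+y_j$, so that $y_1+y_2+y_3=-3t$, $a_1=y_1-x$, $a_2=0$ and $b_2=y_2$. For $i=2$, the right side of \eqref{quadrics} is $3t^2-xy_1$, and the second row gives
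$$
y_1^2=y_1y_2=(y_1+y_2)y_3=3t^2 .
$$
If $t\ne0$, then $y_2=y_1$ and $y_3=y_1/2$, so $y_1=-6t/5$, which contradicts $y_1^2=3t^2$. Hence $t=y_1=0$ and $y_2y_3=y_2+y_3=0$, so $\eta=0$. Equation $(1,1)$ then gives $x^2=0$.

In every case $\xi=\eta=0$. Then $Y=D_1=-D_2$ is diagonal and $Y^2=0$, so $Y=0$.
\end{proof}

\begin{lemma}\label{lem:flat}
There are a neighborhood $\mathcal N$ of $I$ in $\Mat_8$ and a constant $C_0$ with the following property. If $X\in\mathcal N$, $\|\Delta\|\le1$ and $X^{-1}(T_0+\Delta)X$ is upper triangular, then $|\Delta_{81}|\le C_0\|\Delta\|^2$.
\end{lemma}

\begin{proof}
By an LU factorization, we may assume that $X=PP_0$, where $P_0$ is block diagonal, $P=I+Z_1+Z_2+Z_3$ with $Z_j$ supported on the $j^{th}$ block subdiagonal, and both factors tend to $I$ with $X$. Comparing block diagonals in $T_0P=P(P^{-1}T_0P)$, we see that the block diagonal and the first block subdiagonal of $P^{-1}T_0P$ are
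$$
D=[T_0,Z_1]\qquad\text{and}\qquad H=[T_0,Z_2]-Z_1D .
$$
The hypothesis therefore implies that $H=O(\|\Delta\|)$, that $P_0^{-1}DP_0$ is upper triangular up to $O(\|\Delta\|)$, and that the eigenvalues of $T_0+\Delta$ are $O(\|Z_1\|+\|\Delta\|)$.

Let us list the three coordinates of block $2$ in reverse order. This replaces $\Pi$ by $I$, and ``upper triangular'' by ``lower triangular'' within that block. Let $\xi,Y,\eta^T$ be the blocks of $Z_1$, and let $\xi',\eta'^T$ be those of $Z_2$. In the notation of Lemma~\ref{lem:quadrics}, $D=\diag(s,D_1,D_2,-h)$, and the blocks of $H$ are
$$
H_{10}=\xi'-s\xi,\qquad H_{21}=\one\eta'^T-\xi'\one^T-YD_1,\qquad H_{32}=-\eta'^T-\eta^TD_2 .
$$
Eliminating $\xi'$ and $\eta'$, we obtain
$$
D_2D_1-\big(s\,\xi\one^T+h\,\one\eta^T-q\,\one\one^T\big)=H_{10}\one^T+H_{21}+\one H_{32}=O(\|\Delta\|).
$$
The left side is homogeneous of degree two in $Z_1$.

We claim that $\|Z_1\|^2=O(\|\Delta\|)$ when $\mathcal N$ is small enough. Otherwise there is a sequence with $X\to I$, $Z_1\neq0$ and $\|\Delta\|/\|Z_1\|^2\to0$. A limit point of $Z_1/\|Z_1\|$ is then nonzero and satisfies all the hypotheses of Lemma~\ref{lem:quadrics}, which is a contradiction.

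Hence the eigenvalues of $T_0+\Delta$ are $O(\|\Delta\|^{1/2})$, and $\tr(T_0+\Delta)^4=O(\|\Delta\|^2)$. On the other hand,
$$
\tr(T_0+\Delta)^4=4\tr(T_0^3\Delta)+O(\|\Delta\|^2)=12\Delta_{81}+O(\|\Delta\|^2),
$$
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:trap}
Let $\gamma>0$, and let $A=T_0+\sigma\be_8\be_1^T$ with $\sigma>0$ sufficiently small. Then $I$ is a local minimizer of $\Phi_A$ with $\Phi_A(I)=\sigma^2/2$, and $F_A^\triangle$ has a local minimizer in $\cU$ with a positive value. For $0<\alpha<1/\ell$, there is a nonempty open subset of $\cU$ from which gradient descent for $F_A^\triangle$ does not converge to a Schur decomposition.
\end{theorem}

\begin{proof}
Let $E_0=\sigma\be_8\be_1^T$. For a unitary $U$ near $I$ and the minimizing $S$, we have $USU^*=T_0+\Delta$ with small $\Delta$. By Lemma~\ref{lem:flat},
$$
2\Phi_A(U)=\|E_0-\Delta\|^2\ge\sigma^2+(1-2C_0\sigma)\|\Delta\|^2\ge\sigma^2=2\Phi_A(I).
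$$

Next, for a fixed $E$, the quadratic function \eqref{TW} of $W^{1/2}$ is smallest at $W^{1/2}=\gamma(\gamma I+E^*E)^{-1}$. Hence
$$
F_A^\triangle(X,S)\ge\Psi(E):=\frac\gamma2\tr\big(E^*E(\gamma I+E^*E)^{-1}\big).
$$
Equality holds, with $E=E_0$, at
$$
X_*=\diag\Big(\frac\gamma{\gamma+\sigma^2},1,\dots,1\Big),\qquad S_*=X_*^{-1}T_0X_* .
$$
For small $\sigma$, this point lies in $\cU$ and $X_*$ is interior to $\mathcal N$. The function $\Psi$ is smooth, its Hessian is at least $\frac12I$ near $0$, and $\nabla\Psi(E_0)=\gamma^2(\gamma+\sigma^2)^{-2}E_0$. For $(X,S)$ near $(X_*,S_*)$ and $\Delta=XSX^{-1}-T_0$, Lemma~\ref{lem:flat} therefore gives
$$
F_A^\triangle(X,S)\ge\Psi(E_0-\Delta)\ge\Psi(E_0)-\sigma|\Delta_{81}|+\frac14\|\Delta\|^2\ge\Psi(E_0)>0 .
$$
So $(X_*,S_*)$ is a local minimizer. The steps of gradient descent are short near this point, so \eqref{length} applies there. It shows that the iterates from all sufficiently close initial points stay in a neighborhood where $F_A^\triangle\ge\Psi(E_0)$.
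\end{proof}

\section{A nonsymmetric eigenvalue problem on infinite dimensional spaces}

The proof of Theorem~\ref{thm:main} involves only finitely many Jordan blocks, so it extends to operators. Let $L$ be a closed operator with compact resolvent on an infinite dimensional complex Hilbert space $\mathcal H$. We give its domain $\mathcal D$ the graph norm, and assume that, for some $\omega\in\R$,
\begin{equation}\label{accretive}
\re\langle L\varphi,\varphi\rangle\ge-\omega\|\varphi\|^2,\qquad \varphi\in\mathcal D .
\end{equation}
An example is the Dirichlet realization in $L^2(\Omega)$ of
$$
L\varphi=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_j\varphi)+\sum_{j=1}^db_j\partial_j\varphi+c\varphi
$$
on a bounded open set $\Omega\subset\R^d$, where the coefficients are bounded, measurable and complex, and $\re\sum a_{ij}\xi_j\bar\xi_i\ge\nu|\xi|^2$ for some $\nu>0$ and all $\xi\in\C^d$. This includes the symmetric operators treated in \cite{Kim}, as well as convection--diffusion operators.

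We regard $X\in\mathcal D^p$ as a map from $\C^p$ to $\mathcal H$, and define $F_L(X,S)$ by \eqref{F} with $A=L$, $B=I$ and the Hilbert--Schmidt norm.

\begin{theorem}\label{thm:operator}
Let $L$ have compact resolvent and satisfy \eqref{accretive}, and let $p\ge1$ and $\gamma>0$. Every critical point of $F_L$ with a positive value has a direction of negative second derivative. Every local minimizer of $F_L$ on $\mathcal D^p\times\Mat_p$ satisfies $X^*X=I$ and $LX=XS$.
\end{theorem}

\begin{proof}
Points where $X$ has rank less than $p$ are excluded as before, with $\bw\in\mathcal D$. At a critical point with a positive value, the equations \eqref{crit} hold, the second one on $\mathcal D$. As in Lemma~\ref{lem:crit}, $R^*X=0$, $\Gamma\ge0$ and $\ran\Gamma=\ran R^*\ne\{0\}$.

Let $\mathcal H'=(\ran X)^\perp$ and $\mathcal D'=\mathcal D\cap\mathcal H'$, and let $L':\mathcal D'\to\mathcal H'$ be the compression of $L$. By \eqref{crit}, $R^*L'=SR^*$ on $\mathcal D'$. The operator $L+\omega+1:\mathcal D\to\mathcal H$ is Fredholm of index zero, and both $\mathcal D'\subset\mathcal D$ and $\mathcal H'\subset\mathcal H$ have codimension $p$. Hence $L'+\omega+1$ has index zero. It is injective by \eqref{accretive}, so it is invertible, and $L'$ has compact resolvent.

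Let $\chi$ be the characteristic polynomial of $S$. The Riesz decomposition for the zeros of $\chi$ gives $\mathcal H'=\mathcal V\oplus\mathcal W$, where $\mathcal V\subset\mathcal D'$ is finite dimensional and invariant under $L'$, and $\mathcal W$ is contained in the range of $\chi(L')$. Since $R^*\chi(L')=\chi(S)R^*=0$ on the domain of $\chi(L')$, the map $R^*$ vanishes on $\mathcal W$.

Let the columns of $Q$ be an orthonormal basis of $\mathcal V$. Then $LQ=XC+QS'$ for some matrices $C$ and $S'$, and $K=R^*Q$ satisfies $KS'=SK$ and $\ran K=\ran\Gamma$. The proof of Theorem~\ref{thm:main} now applies without change.
\end{proof}

\section{Conclusion}

We have shown that the main features of the framework of \cite{Kim}, the absence of spurious local minimizers and the almost sure convergence of gradient descent, do not depend on symmetry. Over the complex numbers and with an invertible $B$, they hold for every matrix and for invariant subspaces of every dimension, provided that the stepsize is small and the initial point lies in the sublevel set $\cU$. For the complete Schur form, gradient descent succeeds in the same sense for almost every matrix, but not for all.

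Several questions remain. Our uniform iteration bound concerns $p=1$ and uses random perturbations, and we have proved no such bound for the unperturbed method or for the block iteration. We also do not know whether $8$ is the smallest size in Theorem~\ref{thm:trap}, or whether $\Phi_A$ can have a spurious local minimizer when $A$ has distinct eigenvalues. Finally, our results are theoretical, and the practical performance of the method has yet to be tested.

\end{document}
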